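# RELAY-ASSISTED SUFFICIENT DIMENSION REDUCTION: MINIMAX RATES FOR HIGH-DIMENSIONAL DATA UNDER UNSTRUCTURED CENSORING

Claude

*Autonomous unpublished manuscript*

We study the estimation of the central subspace of a right-censored survival time when this subspace has fixed dimension $d$ and involves $q$ out of $p$ covariates. The error bound of Ding, Qian and Wang (*Ann. Statist.* **48** (2020) 2132–2154) contains the term $q^{1/2}(\log p/n)^{1/(2+d_1)}$. It requires the survival and censoring times to depend smoothly on $d_1\ge d$ sparse linear combinations of the covariates. We remove all sparsity, dimension and smoothness requirements on the censoring time and obtain a faster rate. With $s=q\log(ep/q)$, the minimax rate in the resulting model is $(s/n)^{1/2}+(n\log n)^{-1/d}$. The only exception is the narrow range $s=n^{1-2/d-o(1)}$, $d\ge3$, where our upper and lower bounds differ by at most a factor $(\log n)^{1/d}$. In particular, censoring does not affect the rate when $d\le2$. The estimator adapts to $q$, selects variables consistently, and has a polynomial-time version when a double-slicing pilot estimate is available.

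*MSC2020 subject classifications.* Primary 62N02, 62C20; secondary 62G05.

*Key words and phrases.* Central subspace, covariate-dependent censoring, minimax rate, risk set imputation, sparsity.

## 1. Introduction

Suppose that a survival time $T\ge0$ is censored by $C\ge0$. We observe $n$ independent copies of $(\mathbf X,Y,\delta)$, where $\mathbf X\in\mathbb R^p$, $Y=\min(T,C)$ and $\delta=I(T\le C)$. Write $P_{\mathcal S}$ for the orthogonal projection onto a subspace $\mathcal S$. The central subspace $\mathcal S_0=\mathcal S_{T|\mathbf X}$ is the smallest $\mathcal S$ for which

$$T\perp\!\!\!\perp \mathbf X\mid P_{\mathcal S}\mathbf X. \tag{1.1}$$

Let $d=\dim\mathcal S_0$ and $P_0=P_{\mathcal S_0}$, and suppose that the active set $\mathcal A_0=\{j:P_0\mathbf e_j\ne0\}$ has at most $q$ elements. The Cox and accelerated failure time models have $d=1$. A location–scale model with separate indices for location and scale has $d=2$. We measure error by $\rho(\mathcal S,\mathcal S')=\|P_{\mathcal S}-P_{\mathcal S'}\|_F$.

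Ding, Qian and Wang (2020), hereafter DQW, proposed the DASH estimator for $p\gg n$. It estimates the larger space $\mathcal S_{(T,C)|\mathbf X}$, smooths over that space to estimate the censoring distribution, and applies inverse probability weighting. Let the larger space have dimension $d_1$ and $q_1$ active variables, and put $\bar p=\max(p,n)$. For bounded numbers of slices, their main result (Theorem 4.2) gives an error of

$$O_p\Big\{q^{1/2}\Big(\frac{\log\bar p}{n}\Big)^{1/(2+d_1)}+q_1\Big(\frac{q\log\bar p}{n}\Big)^{1/2}\Big\}. \tag{1.2}$$

This bound is never better than $n^{-1/3}$, and it deteriorates as the censoring mechanism becomes more complex.

We have two aims. The first is to estimate $\mathcal S_0$ without estimating the censoring distribution. The second is to determine how much accuracy censoring really costs. Throughout, $s=q\log(ep/q)$ and

$$\psi_n(x)=\Big(\frac xn\Big)^{1/2}+\Big\{n\log\Big(e+\frac{n^{1-2/d}}{x}\Big)\Big\}^{-1/d},\qquad x\ge1. \tag{1.3}$$

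We show that (1.2) can be replaced by $O_p\{\psi_n(s)\}$.

## 2. Related work and contribution

Sliced inverse regression (SIR; Li (1991)) was adapted to censored responses by Li, Wang and Chen (1999) and Lu and Li (2011). For fixed $p$, Sun et al. (2019) and Zhao, Ma and Lu (2022) obtained root-$n$ estimators without a censoring model. They assume that the survival density and certain conditional averages of the censoring distribution have two or more derivatives. For complete data, the rate $(s/n)^{1/2}$ is known to be minimax in several sparse SIR models (Tan, Shi and Yu (2020), Lin et al. (2021), Huang, Tian and Lin (2023)). For censored data with $p\gg n$, we know of no bound that improves on (1.2) in comparable generality.

Our first contribution is an estimator with rate $\psi_n(s)$. The censoring time may depend discontinuously on all $p$ covariates, and neither $T$ nor $\mathbf X$ need have a density. For example, let $d=1$ and $d_1=5$, as in one of the simulation designs of DQW. The exponent of $n$ then improves from $1/7$ to $1/2$.

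The second contribution is a lower bound of order $(s/n)^{1/2}+(n\log n)^{-1/d}$. It identifies the cost of censoring as an additive term that involves only $n$ and $d$. The third is a polynomial-time version which, in the setting of DQW, is as accurate as their double-slicing pilot up to this additive term.

Several ingredients have precedents:

- Replacing a censored subject by a neighbor who is still at risk is the risk set imputation of Taylor, Murray and Hsu (2002) and Hsu et al. (2006), which goes back to Efron (1967).
- The bias $n^{-1/d}$ is familiar from matching (Abadie and Imbens (2006); see also Holzmann and Meister (2024)).
- Neighborhoods that are narrow only along the index space come from Hristache et al. (2001).
- Our selection rule is a variant of the test-based estimators of Birgé (2006).
- Signed weights that enlarge the effective sample size to $n\log n$ are used in species estimation (Orlitsky, Suresh and Wu (2016)).
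- Our lower bound borrows the polynomial approximation of $1/x$ from Wu and Yang (2019). Related mixture constructions appear in Robins et al. (2009) and, for rough designs, in Aronow and Lopatto (2026).

The new device is a comparison of two candidate subspaces from censored data. Its bias is a small fraction of the distance between them, and its error probability is exponentially small, whatever the censoring mechanism.

Section 3 describes the method, Section 4 states the results, and Section 5 discusses computation. Section 6 lists what remains open. All proofs are in the Appendix.

## 3. Methodology

Let $\mathbf X$ have mean $\boldsymbol\mu$ and covariance $\Sigma$. Fix slice boundaries $0=t_1<\dots<t_b$ and define the $p\times b$ matrices

$$M=b^{-1/2}\big(\operatorname{cov}\{\mathbf X,I(T\ge t_y)\}\big)_{y\le b},\qquad B=\Sigma^{-1}M.$$

This is the cumulative form of the SIR kernel (Zhu, Zhu and Feng (2010)). Under the usual SIR assumptions, the columns of $B$ span $\mathcal S_0$. The method takes $d$ as known and has one tuning constant $\epsilon\in(0,1/2]$. Put $\bar d=\max(d,2)$.

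### 3.1. Relays

Given $t\in[0,t_b]$ and a finite list of subjects $0,1,\dots,m^*$, set a clock to $a=-1$ and inspect the subjects in order. At subject $m$:

- if $Y_m\ge t$, stop with value $1$;
- if $a<Y_m<t$ and $\delta_m=1$, stop with value $0$;
- if $a<Y_m<t$ and $\delta_m=0$, set $a=Y_m$ and continue;
- if $Y_m\le a$, continue.

If the list runs out, the value is $0$. We call this a *relay* and denote its value by $\xi_t$. It serves as a surrogate for the indicator that subject $0$ has $T\ge t$.

To reduce bias, we combine relays with signed weights. Let $\mathcal L_j(g)=\sum_{l\le j}\binom jl(-g)^l/l!$ be the Laguerre polynomials. For an integer $K\ge1$, define $\omega_K$ and the weights $w_{K,k}$ by

$$\omega_K(g)=e^{-g}\frac{\{\sum_{j=0}^{K-1}(K-j)\mathcal L_j(g)\}^2}{\sum_{j=0}^{K-1}(K-j)^2}=\sum_{k=1}^{2K-1}w_{K,k}\frac{e^{-g}g^{k-1}}{(k-1)!},\qquad g>0. \tag{3.1}$$

In a unit-rate Poisson process, the distance to the $k$th next point has the Gamma$(k)$ density. Moving $k$ points ahead with weight $w_{K,k}$ therefore has the same expected effect as moving a random distance with density $\omega_K$. That distance has mean of order $1/K$.

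### 3.2. Comparing two subspaces

Compute the sample mean $\hat{\boldsymbol\mu}$ and covariance $\hat\Sigma$ from the first $\lfloor n/2\rfloor$ observations. Draw $N\sim\text{Poisson}(\nu)$ with $\nu=n/4$. Use the next $N$ observations for the relays, and give each an independent uniform tie-breaker. If $N>n/2$, the final estimate is arbitrary.

Cut $[-1,1]^d$ into $2^{jd}$ congruent cubes, where $j=\lceil\log_2n\rceil$, and number them along the Hilbert curve (Butz (1971)). Let $H(\mathbf u)\in[0,1]$ be the number of the cube containing $\mathbf u$, divided by $2^{jd}$. The Hilbert numberings at successive dyadic levels are nested, and consecutive cubes share a face at every level. Hence, for a constant $A_d$,

$$\|\mathbf u-\mathbf u'\|\le A_d\{|H(\mathbf u)-H(\mathbf u')|^{1/\bar d}+n^{-1}\}. \tag{3.2}$$

Consider two $d$-dimensional subspaces, labeled $\mathcal S,\mathcal S'$ in an order fixed in advance, with $\theta=\rho(\mathcal S,\mathcal S')>0$. Let $G=(\Gamma,\Gamma_\perp)$ be an orthonormal basis of $\mathcal S+\mathcal S'$ in which $\Gamma$ spans $\mathcal S$. Write

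$$\mathbf Z=G^T(\mathbf X-\hat{\boldsymbol\mu})=(\mathbf U,\mathbf V),\qquad \dim\mathbf U=d,\quad\dim\mathbf V\le d.$$

Let $R$ be the smallest of $1,2,4,\dots$ with $\|\mathbf Z\|_\infty\le R$. Cut $[-1,1]^{\dim\mathbf V}$ into congruent cubes, $\lceil1/\epsilon\rceil$ to a side. A *stratum* is specified by the value of $R$ and the cube containing $\mathbf V/R$. Within each stratum, sort the subjects by the key $H(\mathbf U/R)$ and then by the tie-breakers.

Set

$$K=K(\theta)=\lceil n^{-1}(\epsilon^2\theta)^{-\bar d}\rceil,\qquad K_m=\lceil K/m^2\rceil\quad(m\ge1). \tag{3.3}$$

There are finitely many sequences $\mathbf k=(k_1,k_2,\dots)$ with $1\le k_m\le2K_m-1$. Give each the weight $w_{\mathbf k}=\prod_mw_{K_m,k_m}$. Let $\xi^{\mathbf k}_{i,t}$ be the value of the relay whose list starts at subject $i$ and advances $k_1,k_2,\dots$ places at a time until it leaves the stratum. Define

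$$\hat M=\frac1{\nu\sqrt b}\Big(\sum_{i}\sum_{\mathbf k}w_{\mathbf k}\,\mathbf Z_i\,\xi^{\mathbf k}_{i,t_y}\Big)_{y\le b},\qquad \hat B=G(G^T\hat\Sigma G)^{-1}\hat M, \tag{3.4}$$

using a generalized inverse if necessary. We say that $\mathcal S$ *beats* $\mathcal S'$ if $\|(I-P_{\mathcal S})\hat B\|_F\le\|(I-P_{\mathcal S'})\hat B\|_F$. Otherwise $\mathcal S'$ beats $\mathcal S$.

REMARK 3.1. The space $\mathcal S'$ is tilted toward the coordinates $\mathbf V$ by at most $\theta$. Coarse stratification in $\mathbf V$ and fine ordering in $\mathbf U$ therefore make neighbors close under both candidates. This is why the rate involves $d$ rather than $2d$.

### 3.3. The estimator

Define

$$\varphi(\theta)=n\epsilon^2\theta^2e^{-10K(\theta)},\qquad r(x)=\min\{\theta>0:\varphi(\theta)\ge x\}.$$

The function $\varphi$ is increasing and right-continuous, and $\varphi(l\theta)\ge l^2\varphi(\theta)$ for $l\ge1$.

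Take a finite family of *search spaces* $\mathcal V\subseteq\mathbb R^p$, each a subspace of dimension at least $d$. Give them weights $\Delta_{\mathcal V}\ge0$ with $\sum e^{-\Delta_{\mathcal V}}\le1$, and put

$$r_{\mathcal V}=r\big(4\{d\dim(\mathcal V)\log(9/\epsilon)+\Delta_{\mathcal V}\}\big). \tag{3.5}$$

Among the $d$-dimensional subspaces of $\mathcal V$, choose a set that is $\epsilon r_{\mathcal V}$-separated and $2\epsilon r_{\mathcal V}$-dense for $\rho$. Its members are the *candidates* of radius $r_{\mathcal V}$.

The score $D(\mathcal S)$ of a candidate is the largest of the following numbers: its own radius, and the distances $\rho(\mathcal S,\mathcal S')$ to those candidates $\mathcal S'$ that beat it and have radius at most $\rho(\mathcal S,\mathcal S')$. The *relay estimator* $\hat{\mathcal S}$ is a candidate with the smallest score.

The *coordinate family* consists of the spaces $\operatorname{Span}(\mathbf e_j:j\in\mathcal A)$ with $|\mathcal A|\ge d$, with weights $2|\mathcal A|\log(ep/|\mathcal A|)$. These weights are admissible because $\binom pk\le(ep/k)^k$.

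## 4. Theoretical results

### 4.1. Upper bound

We impose the following conditions, in which $\tau,\sigma,\sigma_*,L$ are positive constants.

(B1) $T\perp\!\!\!\perp C\mid\mathbf X$, and $P(Y\ge t_b\mid\mathbf X)\ge\tau$ almost surely.

(B2) $\mathrm E\exp[\{\mathbf v^T(\mathbf X-\boldsymbol\mu)\}^2/\sigma^2]\le2$ for all unit vectors $\mathbf v$, and $\lambda_{\min}(\Sigma)\ge\sigma_*$.

(B3) $|P(T>t\mid\mathbf x)-P(T>t\mid\mathbf x')|\le L\|P_0(\mathbf x-\mathbf x')\|$ for all $t<t_b$ and all $\mathbf x,\mathbf x'$ in a set of probability one.

(B4) $\operatorname{Span}(B)=\mathcal S_0$, and the $d$th singular value of $B$ is at least $\kappa\in(0,1]$.

Each has a counterpart in DQW. Condition (B1) follows from their conditional independence assumption and their (C1). Condition (B2) follows from their (A4) and their constant bound on $\|\mathbf X\|$. Those two assumptions together keep $p$ bounded, since $p\sigma_*\le\mathrm E\|\mathbf X\|^2$, whereas (B2) does not. Condition (B3) is the part of their (C2) that concerns $T$, stated in terms of the index of $T$. It follows from (C2) when, for instance, their reduced predictor has convex support.

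For (B4), let $\mathsf D$ be the $b\times b$ differencing matrix and let $p_y$ be the probability that $Y$ falls in slice $y$. The kernel matrix of DQW is $\tilde U_c=\sqrt b\,B\,\mathsf D\operatorname{diag}(p_y^{-1/2})$. Their standing assumption that $\tilde U_c$ spans $\mathcal S_0$, with their (C4) and (C5), thus gives (B4) with $\kappa$ of order $1/b$. We need no linearity condition beyond (B4), no lower bound on a density, and no assumption about $\mathcal S_{(T,C)|\mathbf X}$.

We write $\lesssim$ for inequality up to a constant that depends only on $(d,\tau,\sigma,\sigma_*,L)$.

THEOREM 4.1. *Assume* (B1)–(B4). *There is an* $\epsilon_0\in(0,1/2]$, *depending only on* $(d,\tau,\sigma,\sigma_*,L)$, *such that the following holds for* $\epsilon\le\epsilon_0\kappa$, $n\ge2$ *and* $x\ge1$. *With probability at least* $1-8e^{-x}-e^{-n/11}$,

$$\rho(\hat{\mathcal S},\mathcal S_0)\le\min_{\mathcal V}\big\{4r_{\mathcal V}+3\epsilon^{-1}\|(I-P_{\mathcal V})P_0\|_F\big\}+2r(2x). \tag{4.1}$$

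*Moreover,*

$$r(x)\lesssim\epsilon^{-1}(x/n)^{1/2}+\epsilon^{-2}n^{-1/\bar d}\qquad\text{and}\qquad r(x)\lesssim\epsilon^{-2}\psi_n(x). \tag{4.2}$$

Applying this to the coordinate family gives our main result.

THEOREM 4.2. *Assume* (B1)–(B4) *and* $|\mathcal A_0|\le q\le p$. *Use the coordinate family with a fixed* $\epsilon\le\epsilon_0\kappa$. *There is a constant* $A$, *depending only on* $(d,\tau,\sigma,\sigma_*,L,\epsilon)$, *such that*

$$\mathrm E\,\|P_{\hat{\mathcal S}}-P_{\mathcal S_{T|\mathbf X}}\|_F\le A\,\psi_n(s). \tag{4.3}$$

*Let* $\hat{\mathcal A}=\{j:\|P_{\hat{\mathcal S}}\mathbf e_j\|>\lambda_n\}$, *where* $\lambda_n/\psi_n(s)\to\infty$. *If* $\min_{j\in\mathcal A_0}\|P_0\mathbf e_j\|>2\lambda_n$, *then*

$$P(\hat{\mathcal A}=\mathcal A_0)\to1. \tag{4.4}$$

The estimator $\hat{\mathcal S}$ does not use $q$, and it is consistent whenever $s=o(n)$. Since $d\le d_1$, the bound (4.3) is of strictly smaller order than (1.2) whenever the latter tends to zero. For bounded $b$, Conditions (C5) and (C6) of DQW make $\min_{j\in\mathcal A_0}\|P_0\mathbf e_j\|$ polynomially larger than (1.2). Thus (4.4) also allows weaker signals than their selection result.

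REMARK 4.1. DQW also let $b$ diverge. If $b\le n$ and $\epsilon\asymp\kappa\asymp1/b$, the first bound in (4.2) gives the rate $b(q\log\bar p/n)^{1/2}+b^2n^{-1/\bar d}$. This is no larger in order than their general bound as long as $b^{3/2}\le n^{1/\bar d-1/(2+d_1)}$. We claim no improvement for faster growth of $b$.

### 4.2. Lower bound

Let $\mathcal P$ be the set of laws of $(\mathbf X,T,C)$ that satisfy (B1)–(B4), $\dim\mathcal S_0=d$ and $|\mathcal A_0|\le q$.

THEOREM 4.3. *Fix* $b>d\ge1$. *Suppose that* $\tau\le1/4$, $\sigma_*\le1/13$, $L\ge1$, $\kappa\le b^{-3/2}/32$, *and that* $\sigma$ *exceeds a constant depending on* $d$. *There are* $c>0$ *and* $n_0$, *depending only on* $(d,b)$, *such that for* $n\ge n_0$ *and* $d<q\le p$,

$$\inf_{\tilde{\mathcal S}}\sup_{\mathcal P}\mathrm E\,\rho(\tilde{\mathcal S},\mathcal S_0)\ge c\min\big\{1,\ (s/n)^{1/2}+(n\log n)^{-1/d}\big\}. \tag{4.5}$$

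*The infimum is over all estimators, including randomized ones.*

For $s\le n$, Theorems 4.2 and 4.3 give the following minimax rates.

| Regime | Minimax rate over $\mathcal P$ |
|---|---|
| $d\le2$ | $(s/n)^{1/2}$ |
| $d\ge3$ and $s\ge n^{1-2/d}$ | $(s/n)^{1/2}$ |
| $d\ge3$ and $s\le n^{1-2/d-\eta}$, for any fixed $\eta>0$ | $(n\log n)^{-1/d}$ |

Between the last two regimes, the ratio of the bounds is $O\{(\log n)^{1/d}\}$.

REMARK 4.2. The second term in (4.5) is due entirely to censoring. If $C\ge t_b$ almost surely, every relay stops at its first subject and has no bias. One can then take $K\equiv1$, and the same proof gives the rate $(s/n)^{1/2}$ for every $d$.

### 4.3. Using a double-slicing pilot

When the censoring does have a low-dimensional structure, it can be used to shorten the search.

COROLLARY 4.1. *Assume* (B1)–(B4) *and fix* $\epsilon\le\epsilon_0\kappa$. *Let* $\hat{\mathcal S}_1$ *be a* $d_1$*-dimensional subspace, computed from an independent sample, with* $\rho(\hat{\mathcal S}_1,\mathcal S_{(T,C)|\mathbf X})=O_p(\gamma_n)$. *With* $\hat{\mathcal S}_1$ *as the only search space and weight zero,*

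$$\rho(\hat{\mathcal S},\mathcal S_0)=O_p\{\gamma_n+n^{-1/2}+(n\log n)^{-1/d}\}. \tag{4.6}$$

Under their Conditions (A1)–(A7) and coverage assumption, with bounded numbers of slices, Theorem 4.1 of DQW supplies a pilot with $\gamma_n=q_1(\log\bar p/n)^{1/2}$. Then (4.6) replaces the first term of (1.2) by $(n\log n)^{-1/d}$ and divides the second by $q^{1/2}$. No smoothness of the censoring distribution is required.

## 5. Computation

**Algorithm 1** (relay estimator)

1. Choose the search spaces and construct the candidates.
2. Compute $\hat{\boldsymbol\mu}$ and $\hat\Sigma$, and draw $N$ and the tie-breakers.
3. For each pair of candidates whose distance is at least the smaller of their radii, find the winner from (3.4).
4. Return a candidate with the smallest score.

Each comparison in Step 3 has $\varphi(\theta)\ge1$ and $\theta^2\le2d$, so $e^{10K}\le2dn$. It therefore involves at most $\prod_m(2K_m-1)\le3^{2K}\le2dn$ sequences $\mathbf k$ and takes polynomially many operations.

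In Corollary 4.1 we have $\epsilon r_{\mathcal V}\ge n^{-1/2}$. By (A.5) below there are $O(n^{dd_1/2})$ candidates, which can be extracted greedily from a lattice of basis matrices. For bounded $d_1$, the whole procedure then takes polynomial time. The coordinate family, in contrast, requires an exponential search.

## 6. Concluding remarks

The complexity of the censoring mechanism need not enter the rate for estimating the central subspace. The constants in our construction are large, and we make no claim about finite-sample performance.

Three questions remain. First, a logarithmic gap is left when $d\ge3$ and $s=n^{1-2/d-o(1)}$. Second, the term $(s/n)^{1/2}$ in (4.5) is proved with Gaussian covariates, but the other term uses designs that satisfy (B4) without satisfying the linearity condition. For $d\ge3$ and small $s$, a faster rate may be possible under linearity or smooth censoring. Third, our polynomial-time bound (4.6) still contains the error of the pilot.

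## APPENDIX: PROPOSITIONS AND PROOFS

### A.1. Relays and weights

PROPOSITION A.1. *Assume* (B1) *and* (B3). *For independent subjects with given covariates* $\mathbf x_0,\dots,\mathbf x_{m^*}$,

$$|\mathrm E\xi_t-P(T\ge t\mid\mathbf x_0)|\le\frac{2L}\tau\sum_{m=1}^{m^*}(1-\tau)^m\|P_0(\mathbf x_m-\mathbf x_{m-1})\|+(1-\tau)^{m^*+1}.$$

PROOF. For $a<t$, let $Q_m(a)=P(T\ge t\mid\mathbf x_m)/P(T>a\mid\mathbf x_m)\in[0,1]$. The denominator is at least $\tau$, so (B3) gives

$$\sup_a|Q_m(a)-Q_{m-1}(a)|\le2L\tau^{-1}\|P_0(\mathbf x_m-\mathbf x_{m-1})\|. \tag{A.1}$$

Suppose that subject $m$ is reached with clock $a$. Let $W$ be the value of the relay if it stops there, and otherwise let $W$ be $Q_m$ evaluated at the updated clock. Given $C_m=c$,

$$W=\begin{cases}Q_m(a),&c\le a,\\ Q_m(a)I(T_m\le a)+Q_m(c)I(T_m>c),&a<c<t,\\ Q_m(a)I(T_m\le a)+I(T_m\ge t),&c\ge t.\end{cases}$$

By conditional independence, $W$ has mean $Q_m(a)$ in all three cases.

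Start from $Q_0(-1)=P(T\ge t\mid\mathbf x_0)$ and follow the expected value along the list. It changes only when $Q_{m-1}$ is replaced by $Q_m$, or when $Q_{m^*}$ is replaced by $0$ at the end. The relay stops at any subject with $Y\ge t_b$, so it passes its first $m$ subjects with probability at most $(1-\tau)^m$. Summing the changes and using (A.1) proves the claim. ∎

PROPOSITION A.2. *The function* $\omega_K$ *is a probability density with mean* $3/(2K+1)$, *and* $\sum_k|w_{K,k}|\le10^{K-1}$.

PROOF. The $\mathcal L_j$ are orthonormal in $L^2(e^{-g}dg)$, so $\omega_K$ is a density. Put $\alpha_j=(K-j)_+$. The recurrence $g\mathcal L_j=(2j+1)\mathcal L_j-(j+1)\mathcal L_{j+1}-j\mathcal L_{j-1}$ gives

$$\int_0^\infty g\Big(\sum_j\alpha_j\mathcal L_j\Big)^2e^{-g}dg=\sum_j(j+1)(\alpha_j-\alpha_{j+1})^2=\frac{K(K+1)}2.$$

Dividing by $\sum\alpha_j^2=K(K+1)(2K+1)/6$ gives the mean.

The coefficients of $\mathcal L_j(-g)$ are the absolute values of those of $\mathcal L_j(g)$. In the norm of $L^2(e^{-g}dg)$ we have $\|g^l/l!\|=\binom{2l}l^{1/2}\le2^l$, and hence $\|\mathcal L_j(-\,\cdot)\|\le3^j$. By the Cauchy–Schwarz inequality,

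$$\sum_k|w_{K,k}|\le\frac{\|\sum_j\alpha_j\mathcal L_j(-\,\cdot)\|^2}{\sum_j\alpha_j^2}\le\sum_{j<K}9^j\le10^{K-1}.\qquad∎$$

Since $\sum_m(K_m-1)\le2K$, it follows that

$$\sum_{\mathbf k}|w_{\mathbf k}|\le10^{2K},\qquad\sum_m(k_m-1)\le4K,\qquad\int g\,\omega_{K_m}(g)\,dg\le\frac{2m^2}K. \tag{A.2}$$

### A.2. A single comparison

We argue as though $N$ observations were always available. This changes the final probability by at most $P(N>n/2)\le e^{-n/11}$.

Fix a pair $\mathcal S,\mathcal S'$ at distance $\theta$. In Propositions A.3 and A.4 we condition on the first half of the sample and suppose that $\|G^T(\hat{\boldsymbol\mu}-\boldsymbol\mu)\|\le1$. Then (B2) gives $\mathrm Ee^{cR^2}\le2$ for some $c=c(d,\sigma)>0$. Put $M_Z=b^{-1/2}(\mathrm E\{\mathbf ZI(T\ge t_y)\})_{y\le b}$.

PROPOSITION A.3. *Suppose that some* $\mathcal S^\circ\in\{\mathcal S,\mathcal S'\}$ *satisfies* $\rho(\mathcal S^\circ,\mathcal S_0)\le\epsilon\theta$. *Then* $\|\mathrm E\hat M-M_Z\|_F\lesssim\epsilon\theta+n^{-1}$.

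PROOF. It suffices to prove this bound for each column of $\sqrt b(\mathrm E\hat M-M_Z)$. Fix $t=t_y$ and a stratum $\mathcal D$ of probability $\pi>0$, and put $\ell=\nu\pi$.

*Step 1: a representation of the mean.* Divide $[0,\ell]$ into consecutive intervals, one for each value of the key in increasing order. Let the length of each be $\nu$ times the probability of being in $\mathcal D$ with that key. Place each subject in its interval according to its tie-breaker.

The positions form a unit-rate Poisson process on $[0,\ell]$, in the order used by the relays. The key at position $\lambda$ is a nondecreasing function $\bar H(\lambda)\in[0,1]$. Given the positions, the subjects are independent. The subject at $\lambda$ has the law of $(\mathbf X,T,C)$ given $\mathcal D$ and the key $\bar H(\lambda)$, a conditioning that involves only $\mathbf X$.

By the Mecke formula (Last and Penrose (2018), Theorem 4.1), an expected sum over the points of this process is obtained by adding one point at $\lambda$ and integrating over $\lambda$. Hence

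$$\nu^{-1}\mathrm E\sum_{i\in\mathcal D}\mathbf Z_i\xi^{\mathbf k}_{i,t}=\pi\,\mathrm E(\mathbf Z_0'\xi_t). \tag{A.3}$$

On the right, the relay runs through subjects drawn independently at positions $\Lambda_0<\dots<\Lambda_{m^*}$, with covariates $\mathbf X'_m$. Here $\Lambda_0$ is uniform on $[0,\ell]$, the gaps $g_m=\Lambda_m-\Lambda_{m-1}$ are independent Gamma$(k_m)$ variables, and $m^*=\max\{m:\Lambda_m\le\ell\}$.

The right side of (A.3) is linear in the law of each gap. By (3.1), its $w_{\mathbf k}$-weighted sum has the same form, with $g_m$ now having density $\omega_{K_m}$. We use these gaps from here on. The corresponding part of the target is $\mathrm E\{\mathbf ZI(T\ge t);\mathcal D\}=\pi\,\mathrm E\{\mathbf Z_0'P(T\ge t\mid\mathbf X_0')\}$.

*Step 2: distances between neighbors.* Put $P^\circ=P_{\mathcal S^\circ}$ and $\chi(\mathbf x)=\|(P_0-P^\circ)(\mathbf x-\boldsymbol\mu)\|$. Then $\mathrm E\chi(\mathbf X)^2\lesssim\epsilon^2\theta^2$. Because $P^\circ=P^\circ GG^T$ and $P^\circ\Gamma_\perp=(P^\circ-P_{\mathcal S})\Gamma_\perp$,

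$$\|P^\circ(\mathbf x-\mathbf x')\|\le\|\mathbf u-\mathbf u'\|+\theta\|\mathbf v-\mathbf v'\|.$$

Within a stratum, $\|\mathbf v-\mathbf v'\|\lesssim\epsilon R$. Thus (3.2) gives, for $1\le m\le m^*$,

$$\|P_0(\mathbf X_m'-\mathbf X_{m-1}')\|\lesssim R\big[\{\bar H(\Lambda_m)-\bar H(\Lambda_{m-1})\}^{1/\bar d}+n^{-1}+\epsilon\theta\big]+\chi(\mathbf X'_m)+\chi(\mathbf X'_{m-1}).$$

Given the gaps, every $\Lambda_m$ has density at most $1/\ell$. Also $\int_0^{\ell-g}\{\bar H(\lambda+g)-\bar H(\lambda)\}d\lambda\le g$ for $g\le\ell$. Together with (A.2), these facts give

$$\mathrm E\{\chi(\mathbf X'_m);\,m\le m^*\}\le\mathrm E(\chi\mid\mathcal D),$$

$$\mathrm E\{\bar H(\Lambda_m)-\bar H(\Lambda_{m-1});\,m\le m^*\}\le\frac{2m^2}{K\ell},\qquad P(m^*=m-1)\le\min\Big(1,\frac{2m^2}{K\ell}\Big).$$

*Step 3: summation.* Apply Proposition A.1 given the covariates, and use Jensen's inequality and $\|\mathbf Z_0'\|\lesssim R$. The bias contributed by $\mathcal D$ is

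$$\lesssim\pi R^2\{(Kn\pi)^{-1/\bar d}+n^{-1}+\epsilon\theta\}+\pi R\,\mathrm E(\chi\mid\mathcal D).$$

At most $(2/\epsilon)^d$ strata have $R=2^j$. By Hölder's inequality, the sum of $\pi^{1-1/\bar d}$ over these strata is at most $(2/\epsilon)P(R=2^j)^{1/2}$. Further, $\sum_j4^jP(R=2^j)^{1/2}\lesssim1$ and $\mathrm E(R\chi)\lesssim\epsilon\theta$. The total bias is therefore $\lesssim\epsilon^{-1}(Kn)^{-1/\bar d}+n^{-1}+\epsilon\theta$. By (3.3), the first term is at most $\epsilon\theta$. ∎

PROPOSITION A.4. *For* $2\le x\le n$, *with probability at least* $1-e^{-x}$,

$$\|\hat M-\mathrm E\hat M\|_F\lesssim e^{5K}(x/n)^{1/2}.$$

PROOF. Fix $t$ and $\mathbf k$, and let $F$ be one coordinate of $\sum_i\mathbf Z_i\xi^{\mathbf k}_{i,t}$. Let $\bar F$ be its conditional mean given $N$, the covariates and the tie-breakers. We bound $F-\bar F$ and $\bar F-\mathrm E\bar F$ in turn.

Under this conditioning, reveal the pairs $(Y_j,\delta_j)$ stratum by stratum, from last to first. For each $m\ge0$, subject $j$ is entry $m$ of at most one list. It affects that relay only if the $m$ earlier entries all have $Y<t_b$. These entries are still unrevealed, so this has probability at most $(1-\tau)^m$. The martingale increment at $j$ is therefore at most $R_j/\tau$ in absolute value.

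Since $\mathrm E\exp(c\sum_jR_j^2)=\exp\{\nu(\mathrm Ee^{cR^2}-1)\}\le e^n$, we have $\|\sum_jR_j^2\|_{L^x}\lesssim n$. The Azuma–Hoeffding inequality now gives $\|F-\bar F\|_{L^x}\lesssim(nx)^{1/2}$.

Next, insert one new subject into a stratum with radius $R$. Lists that start after it, or in other strata, are unchanged. By (A.2), a list that starts $l$ places before it keeps its first $(l-4K)_+$ entries. So $\bar F$ changes by at most

$$R\Big\{1+\sum_{l\ge1}(1-\tau)^{(l-4K)_+}\Big\}\lesssim KR.$$

Write the Poisson sample as the union of $n$ independent Poisson samples of mean size $1/4$. Let $S_l$ be the sum of the $R$'s in the $l$th of them. The $S_l$ are independent and have bounded sub-exponential norms. When these samples are revealed one at a time, the $l$th martingale increment of $\bar F$ is $\lesssim K(S_l+\mathrm ES_l)$ in absolute value. Bernstein's inequality for martingales gives $\|\bar F-\mathrm E\bar F\|_{L^x}\lesssim K\{(nx)^{1/2}+x\}$.

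By (A.2) and Minkowski's inequality, the $L^x$ norm of $\|\hat M-\mathrm E\hat M\|_F$ is $\lesssim K10^{2K}(x/n)^{1/2}\lesssim e^{5K}(x/n)^{1/2}$. The factor $b^{-1/2}$ in (3.4) cancels the number of columns. Markov's inequality completes the proof. ∎

PROPOSITION A.5. *Let* $\epsilon\le\epsilon_0\kappa$ *with* $\epsilon_0$ *sufficiently small. If* $\mathcal S^\circ\in\{\mathcal S,\mathcal S'\}$ *satisfies* $\rho(\mathcal S^\circ,\mathcal S_0)\le\epsilon\theta$, *then* $\mathcal S^\circ$ *loses with probability at most* $8e^{-\varphi(\theta)}$.

PROOF. Put $x=\varphi(\theta)$. We may assume $x\ge2$, since otherwise the bound exceeds one. Then

$$n^{-1}\le(x/n)^{1/2}=\epsilon\theta e^{-5K}\le\epsilon_0\sqrt{2d},$$

and in particular $x\le n$. By (B2) and Bernstein's inequality in at most $2d$ dimensions, with probability at least $1-e^{-x}$,

$$\|G^T(\hat{\boldsymbol\mu}-\boldsymbol\mu)\|+\|G^T(\hat\Sigma-\Sigma)G\|_F\lesssim(x/n)^{1/2}\le\epsilon\theta.$$

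For small $\epsilon_0$, the left side is then at most $\min(1,\sigma_*/2)$, so Propositions A.3 and A.4 apply. Note that $\|M_Z-G^TM\|_F\le\|G^T(\hat{\boldsymbol\mu}-\boldsymbol\mu)\|$, and that $\|M\|_F+\|B\|_F\lesssim1$ by (B2). Hence, with probability at least $1-2e^{-x}$,

$$\|\hat B-\Pi B\|_F\lesssim\epsilon\theta,\qquad\text{where }\Pi=G(G^T\Sigma G)^{-1}G^T\Sigma.$$

The matrix $\Pi$ has bounded operator norm and fixes $\mathcal S^\circ$. Therefore $B-\Pi B=(I-\Pi)(P_0-P^\circ)B$ has Frobenius norm $\lesssim\epsilon\theta$. It follows that $\|\hat B-B\|_F\lesssim\epsilon\theta$ and $\|(I-P^\circ)\hat B\|_F\lesssim\epsilon\theta$.

Let $P^\bullet$ be the projection onto the other member of the pair. By (B4),

$$\|(I-P^\bullet)B\|_F\ge\kappa\|(I-P^\bullet)P_0\|_F=\frac\kappa{\sqrt2}\|P^\bullet-P_0\|_F\ge\frac{\kappa\theta}{2\sqrt2}.$$

For small $\epsilon_0$, this forces $\|(I-P^\bullet)\hat B\|_F>\|(I-P^\circ)\hat B\|_F$. ∎

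### A.3. Proofs of the upper bounds

PROOF OF THEOREM 4.1. Take two candidates, and say that $\mathcal S'$ beats $\mathcal S$. If their distance is at least the radius of $\mathcal S'$, it is at most $D(\mathcal S)$. Otherwise it is at most $D(\mathcal S')$. Since $\hat{\mathcal S}$ minimizes $D$,

$$\rho(\hat{\mathcal S},\mathcal S^*)\le D(\mathcal S^*)\quad\text{for every candidate }\mathcal S^*. \tag{A.4}$$

We next count candidates. Fix an orthonormal basis $\Gamma^*$ of $\mathcal S^*$. By aligning principal vectors, any $d$-dimensional $\mathcal S$ has an orthonormal basis $\Gamma$ with $\|\Gamma-\Gamma^*\|_F\le\rho(\mathcal S,\mathcal S^*)$. Conversely, $\rho(\mathcal S,\mathcal S')\le2\|\Gamma-\Gamma'\|_F$ for any orthonormal bases. A volume comparison then shows that the number of candidates from $\mathcal V'$ within distance $(l+1)r_{\mathcal V'}$ of $\mathcal S^*$ is at most

$$\{1+4(l+1)/\epsilon\}^{d\dim\mathcal V'}\le(9/\epsilon)^{l^2d\dim\mathcal V'},\qquad l=1,2,\dots. \tag{A.5}$$

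Let $\mathcal V$ attain the minimum in (4.1). A $d$-dimensional subspace of $\mathcal V$ that contains $P_{\mathcal V}\mathcal S_0$ is at distance $\alpha=\sqrt2\|(I-P_{\mathcal V})P_0\|_F$ from $\mathcal S_0$. Put $y=2r_{\mathcal V}+\alpha/\epsilon+r(2x)$. Some candidate $\mathcal S^*$ from $\mathcal V$ then satisfies $\rho(\mathcal S^*,\mathcal S_0)\le\epsilon y$.

If $D(\mathcal S^*)>y$, then $\mathcal S^*$ loses to a candidate from some $\mathcal V'$ at a distance $\theta$ with $\theta>y$ and $\theta\ge r_{\mathcal V'}$. By Proposition A.5, each such loss has probability at most $8e^{-x}e^{-\varphi(\theta)/2}$. When $lr_{\mathcal V'}\le\theta<(l+1)r_{\mathcal V'}$, (3.5) gives

$$\varphi(\theta)/2\ge2l^2\{d\dim(\mathcal V')\log(9/\epsilon)+\Delta_{\mathcal V'}\}.$$

Combining this with (A.5),

$$P\{D(\mathcal S^*)>y\}\le8e^{-x}\sum_{\mathcal V'}\sum_{l\ge1}9^{-l^2}e^{-\Delta_{\mathcal V'}}\le8e^{-x}.$$

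Outside this event, (A.4) gives $\rho(\hat{\mathcal S},\mathcal S_0)\le2y$. This proves (4.1).

For (4.2), let $k\ge1$ be an integer. If $\theta\ge\epsilon^{-2}(kn)^{-1/\bar d}$, then $K(\theta)\le k$. Hence

$$r(x)\le\max\{\epsilon^{-1}e^{5k}(x/n)^{1/2},\ \epsilon^{-2}(kn)^{-1/\bar d}\}.$$

Taking $k=1$ gives the first bound. Put $v=n^{1-2/d}/x$. If $v\le1$, then $n^{-1/\bar d}\le(x/n)^{1/2}$ and the second bound follows from the first. If $v>1$, then $d\ge3$, and we take $k=\lceil\log(e+v)/20\rceil$. The second bound follows because

$$e^{5k}(x/n)^{1/2}\lesssim v^{-1/4}n^{-1/d}\lesssim\{n\log(e+v)\}^{-1/d}.\qquad∎$$

PROOF OF THEOREM 4.2. Take a coordinate space $\mathcal V$ of dimension $q$ that contains $\mathcal S_0$. The argument of $r$ in (3.5) is at most a constant times $s$. The function $\psi_n$ is increasing, and $\psi_n(ax)\le a\psi_n(x)$ for $a\ge1$. So the right side of (4.1) is at most a constant times $x\psi_n(s)$. Integrating the tail and using $\rho\le\sqrt{2d}$ gives (4.3).

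On the event $\rho(\hat{\mathcal S},\mathcal S_0)\le\lambda_n$, whose probability tends to one, $\|P_{\hat{\mathcal S}}\mathbf e_j-P_0\mathbf e_j\|\le\lambda_n$ for every $j$. This gives (4.4). ∎

PROOF OF COROLLARY 4.1. Apply Theorem 4.1 conditionally on the pilot. Since $\mathcal S_0\subseteq\mathcal S_{(T,C)|\mathbf X}$, we have $\|(I-P_{\hat{\mathcal S}_1})P_0\|_F\le\rho(\hat{\mathcal S}_1,\mathcal S_{(T,C)|\mathbf X})$. With $d_1$ bounded, as in DQW, the other terms of (4.1) are $O\{\psi_n(1)\}=O\{n^{-1/2}+(n\log n)^{-1/d}\}$ for each fixed $x$. ∎

### A.4. Proof of Theorem 4.3

We prove the two terms of (4.5) separately, using one family of survival distributions.

*Step 1: the family.* Given $f=(f_1,\dots,f_d):\mathbb R^p\to[-2,2]^d$, put $f_y=0$ for $y>d$ and set

$$P(T\ge t_{y+1}\mid\mathbf x)=1-\frac y{2b}+\frac{f_y(\mathbf x)}{16b},\qquad1\le y<b. \tag{A.6}$$

Let $T$ be uniform within each slice, the last slice being $[t_b,t_b+1)$. Every slice has conditional probability at least $1/(4b)$, and the last has at least $1/2$. The nonzero columns of $16b^{3/2}B$ are $\Sigma^{-1}\operatorname{cov}\{\mathbf X,f_y(\mathbf X)\}$, $y\le d$.

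Let $\operatorname{clip}$ denote coordinatewise truncation to $[-1,1]$. In the laws finally used below, $f(\mathbf x)=\tilde f\{\mathbf z(\mathbf x)\}$, where $\mathbf z:\mathbb R^p\to\mathbb R^d$ is linear with kernel $\mathcal S^\perp$. The function $\tilde f$ is continuous and equals $\operatorname{clip}$ outside a bounded set. The law of $\mathbf X$ has a nonsingular normal component.

These properties make $\mathcal S$ the central subspace. It clearly satisfies (1.1). If $\mathcal S'$ also does, then $f$ is Lebesgue almost everywhere a function of $P_{\mathcal S'}\mathbf x$. By continuity, $f(\lambda\mathbf v)=f(-\lambda\mathbf v)$ for all $\mathbf v\perp\mathcal S'$ and all $\lambda$. Letting $\lambda\to\infty$ forces $\mathbf z(\mathbf v)=0$. Hence $\mathcal S\subseteq\mathcal S'$.

*Step 2: the term* $(s/n)^{1/2}$. We use two standard results.

- For $1\le k\le m$, there are at least $\max\{2,e^{ck\log(em/k)}\}$ unit vectors in $\mathbb R^m$ that have at most $k$ nonzero entries and pairwise distances at least $1/2$. Here $c>0$ is universal (Vu and Lei (2013), Appendix A; for $m\le2$ take $\pm\mathbf e_1$).
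- If $N_0\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac12\log N_0$, every test among them errs with probability at least $1/(2e+1)$ under one of them (Massart (2007), Corollary 2.18).

Take such vectors $\mathbf v$ in the last $p-d$ coordinates, with $k=q-d$. Their number satisfies $\log N_0\ge cs/(d+1)$. Let $\mathbf X\sim N(0,I_p)$ and $C=t_b+1$. For $\vartheta^2\le1/2$, set

$$f(\mathbf x)=\operatorname{clip}(\boldsymbol\gamma_{\mathbf v}^T\mathbf x,x_2,\dots,x_d),\qquad\boldsymbol\gamma_{\mathbf v}=(1-\vartheta^2)^{1/2}\mathbf e_1+\vartheta\mathbf v.$$

By Stein's identity, the nonzero columns of $16b^{3/2}B$ are $\boldsymbol\gamma_{\mathbf v},\mathbf e_2,\dots,\mathbf e_d$, each multiplied by $P(|X_1|\le1)>1/2$. So these laws belong to $\mathcal P$.

Their central subspaces are at least $\|\boldsymbol\gamma_{\mathbf v}-\boldsymbol\gamma_{\mathbf v'}\|\ge\vartheta/2$ apart. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence in (A.6) shows that the divergences between $n$-samples are at most $4n\vartheta^2$. Taking $\vartheta^2$ to be a small multiple of $\min(1,s/n)$ gives the first term.

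*Step 3: a prior with vanishing moments.* Let $K=\lceil2\log_2n\rceil$. No polynomial $P$ of degree at most $K$ is within $1/8$ of $1/a$ throughout $[1,11K^2]$. Indeed, such a $P$ would have $P(1)-P(2)\ge1/4$. But Markov's inequality for polynomials gives $|P'|\le2K^2(9/8)/(10K^2)<1/4$ on this interval.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mathsf m=\mathsf m_+-\mathsf m_-$ on $[1,11K^2]$ of total variation one that annihilates these polynomials and has $\int a^{-1}d\mathsf m\ge1/8$. Define a random pair $(a,\zeta)$ by

$$P(a\in du,\ \zeta=\pm1)=u^{-1}\mathsf m_\pm(du),$$

with the remaining mass at $(1,0)$. Then

$$1\le\mathrm Ea\le2,\qquad\mathrm E\zeta\ge1/8,\qquad\mathrm E(\zeta a^i)=0\quad(1\le i\le K). \tag{A.7}$$

Put $h=1/\lceil(120Kn)^{1/d}\rceil$, so that $h\asymp(n\log n)^{-1/d}$. Let $\mathbf u_1,\dots,\mathbf u_J$, with $J=h^{-d}$, be the centers of the grid cubes of side $h$ in $[0,1]^d$. Draw independent copies $(a_j,\zeta_j)$ of $(a,\zeta)$ and independent uniform signs $\eta_j$. For $\iota=\pm1$, define a *preliminary law* as follows.

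- The vector $(X_1,\dots,X_{d+1})$ equals $(\mathbf u_j,\eta_j)$, called cell $j$, with probability proportional to $1+a_j$. The other coordinates are independent standard normal.
- In cell $j$, $C=0$ with probability $1/(1+a_j)\le1/2$, and $C=t_b+1$ otherwise.
- In cell $j$, $T$ is independent of $C$ and follows (A.6) with $f=\mathbf u_j+\iota h\eta_j\zeta_j\mathbf e_1/4$.

*Step 4: separation.* Let $\boldsymbol\beta=\Sigma^{-1}\operatorname{cov}(\mathbf X,\eta\zeta)$, where $\eta\zeta$ is the value in the cell of $\mathbf X$. Only its first $d+1$ entries can be nonzero. Put $\beta_*=\mathrm E\{(1+a)\zeta\}/\mathrm E(1+a)$, which lies in $[1/24,1/2]$ by (A.7).

The relevant moments are ratios of averages of $J$ independent terms, each of size $O(K^2)$. Their denominators are at least $2$, and $K^4/J\to0$. By Chebyshev's inequality, the leading block of $\Sigma$ tends in prior probability to $\operatorname{diag}(I_d/12,1)$, and the event

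$$\mathcal G=\{\lambda_{\min}(\Sigma)\ge1/13,\ \ \|\boldsymbol\beta-\beta_*\mathbf e_{d+1}\|\le1/100\}$$

has prior probability tending to one.

The nonzero columns of $16b^{3/2}B$ are $\mathbf e_1+\iota h\boldsymbol\beta/4,\mathbf e_2,\dots,\mathbf e_d$. On $\mathcal G$ they span

$$\mathcal S=\operatorname{Span}(\mathbf e_1+\vartheta\mathbf e_{d+1},\mathbf e_2,\dots,\mathbf e_d),\qquad\vartheta=\frac{\iota h\beta_{d+1}}{4+\iota h\beta_1},$$

and $h/200\le\iota\vartheta\le h/4$. Any two such spaces with opposite values of $\iota$ are at least $h/100$ apart.

*Step 5: membership in* $\mathcal P$. Work on $\mathcal G$. Put $\mathbf z(\mathbf x)=(x_1+\vartheta x_{d+1},x_2,\dots,x_d)$. The cells map to the points $\mathbf z_j=\mathbf u_j+\vartheta\eta_j\mathbf e_1\in[0,1]^d$, which are at least $h/2$ apart. Define

$$\tilde f(\mathbf z)=\operatorname{clip}(\mathbf z)+\mathbf e_1\sum_j\eta_j(\iota h\zeta_j/4-\vartheta)\,(1-4\|\mathbf z-\mathbf z_j\|/h)_+.$$

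The bumps have disjoint interiors and height at most $h/2$. Thus $\tilde f$ is $3$-Lipschitz and takes values in $[-2,2]^d$. Moreover, $\tilde f\circ\mathbf z$ agrees with $f$ on every cell, so it extends $f$ to $\mathbb R^p$.

Now modify the preliminary law. With probability $n^{-2}$, draw $\mathbf X$ from the normal law with the same mean and covariance, take $C=t_b+1$, and generate $T$ from (A.6). This leaves $\boldsymbol\mu$ and $\Sigma$ unchanged. By Stein's identity, the normal component contributes to each column of $B$ a vector in $\mathcal S$ of norm $O(n^{-2})$.

For large $n$, the columns of $B$ therefore still span $\mathcal S$, with $d$th singular value at least $b^{-3/2}/32$. By Step 1, $\mathcal S$ is the central subspace. Conditions (B1)–(B3) hold with the stated constants, and there are $d+1\le q$ active variables. So the modified law belongs to $\mathcal P$.

*Step 6: indistinguishability.* Return to the preliminary laws and put $\gamma=n/J$. Draw a sample whose size is Poisson with mean $\gamma\sum_j(1+a_j)\ge2n$, and reveal the signs $\eta_j$. Under the prior, the data in different cells are then independent.

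In cell $j$, the number of censored subjects is Poisson$(\gamma)$. This count and the normal coordinates carry no information about $\iota$. The number of uncensored subjects is Poisson$(\gamma a_j)$, and their survival times have a law $F_{j,\iota\zeta_j}$.

On the event that there are $k$ uncensored subjects, the two mixtures for this cell differ by the signed measure

$$\frac{\mathrm E\{\zeta e^{-\gamma a}(\gamma a)^k\}}{k!}\big(F_{j,1}^{\otimes k}-F_{j,-1}^{\otimes k}\big),$$

which vanishes for $k=0$. Expand $e^{-\gamma a}$, and use (A.7) and $\gamma a\le11K/120$. The total variation distance for one cell is at most

$$\sum_{i\ge1}\frac{2^i}{i!}\,|\mathrm E\{\zeta(\gamma a)^i\}|\le\sum_{i>K}\Big(\frac{22eK}{120\,i}\Big)^i\le2^{-K}.$$

Over all cells it is at most $J2^{-K}=O(n^{-1}\log n)$.

The Poisson sample has at least $n$ members with probability tending to one, uniformly in the parameters. So the two mixtures of $n$-samples are also at total variation distance $o(1)$. Conditioning the prior on $\mathcal G$ and making the modification of Step 5 changes each mixture by $o(1)$.

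We thus have two priors on $\mathcal P$ whose sample laws are at distance $o(1)$ and whose central subspaces are at least $h/100$ apart. Under one of them, any estimator errs by at least $h/200$ with probability at least $1/2-o(1)$. None of these bounds depends on $p$ or $q$. Since $h\asymp(n\log n)^{-1/d}$, this and Step 2 prove (4.5). ∎
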